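\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\parhead}[1]{\textbf{#1}~}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{A short proof of identifiability for\\ nonlinear multi-study sparse factor analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse nonlinear factor models explain many observed features by a few latent factors, with each feature using only some of the factors. Moran and Krishnan (2026) showed that such a model is identifiable when every factor has two proportional anchor features and some non-degeneracy conditions hold. The data then determine the number of factors, their joint distribution up to element-wise transformations, the sparsity pattern and the noise variances. We give a shorter proof, based on one observation: a random vector that lies on the graph of a function cannot contain independent noise in its last coordinate. Once the anchors and their noise variances are known, this observation yields the remaining conclusions together. The same lemma covers negative-binomial counts, and the multi-study theorem follows. No assumption is added, and two of the original conditions go unused.
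\end{abstract}

\section{Introduction}

A factor model is usually interpreted through its sparsity pattern. In gene expression data, for example, the genes that depend on one factor are read as a candidate pathway, and patterns are compared between studies to see which pathways they have in common. This practice is justified only if the distribution of the data determines the pattern.

\citet{mk} proved that it does for a nonlinear model with anchor features, meaning features that follow a single factor. Their main theorem concerns one study with Gaussian noise, and its proof has six lemmas. These locate the anchors, compute the anchor noise variances from covariance ratios, deconvolve the anchors, deconvolve again to identify the regression of each feature on the denoised anchors, deduce the sparsity pattern, and recover the other noise variances by a variance decomposition. Seven further lemmas treat negative-binomial counts by way of the multivariate Hausdorff moment problem. We know of no other proof of these results.

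In this paper, we derive both results from one elementary lemma. We compare two candidate models on one anchor per factor and \emph{one} further feature. The anchor noise variances can be read from the covariance matrix, so only one variance is in doubt, and we may suppose that it is at least as large in the second model. Now cancel the noise that the two models share. What remains of the first model lies on the graph of a function. The excess noise of the second model must therefore be a function of its latent factors, of which it is also independent. So there is no excess noise, and the two noiseless vectors have the same distribution.

This one comparison replaces the two deconvolutions, the identification of regression functions and the variance decomposition. For counts, it also replaces the moment problem, because negative-binomial overdispersion is additive noise on the scale of log Poisson rates.

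\parhead{Overview.} Related arguments are credited in \S\ref{sec:related}, and \S\ref{sec:methods} recalls the models. The three theorems are stated and discussed in \S\ref{sec:id}. Appendix~\ref{sec:proofs} proves them in full.

\subsection{Related Work}\label{sec:related}

\parhead{Linear methods.} \citet{bing} find replicate features in a linear factor model by looking for rows of the correlation matrix that are parallel outside the two columns concerned. \citet{mk} use this test to locate anchors, and so do we.

\parhead{Nonlinear methods.} \citet{moran22} introduced the masked decoder studied here and analyzed it under an anchor assumption. The theorems below are those of \citet{mk}. From their proofs we keep the use of anchor signals as coordinates for the latent space, the division by a non-vanishing characteristic function, the use of functional non-degeneracy to detect zeros of the mask, and the intersection of supports across studies. \citet{kimzhou} recover the sparsity pattern from one pure feature per factor, under the different hypothesis that thresholding a dependence measure reveals which features share a factor.

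\parhead{Deconvolution with unknown noise.} Identifying a Gaussian variance by showing that the signal has no Gaussian component is a known device. \citet{schwarz} use it for a scalar signal. Closest to our lemma is an argument of \citet[Appendix~A.4]{lachapelle}, who cancel the smaller of two isotropic variances and note that a signal on a lower-dimensional manifold cannot absorb the rest. Here there are many variances, which could differ in opposite directions, and the decoder need only be measurable. We handle this by adding one feature at a time to the anchors, and by using independence in place of a dimension count. For counts we use two classical facts, the identifiability of Poisson mixtures \citep{feller} and the beta--gamma product identity. The latter makes gamma mixtures nested in their shape parameter, which \citet[Lemma~5.1]{kim} records as an obstacle to identifiability for a single count.

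\section{Methods}\label{sec:methods}

\subsection{Review: Sparse deep generative model}

We describe one sample and omit its index. The latent factors $\bm z\in\R^K$ have an arbitrary distribution $p_z$. The mask $\bm W\in\R^{G\times K}$ has rows $\bm w_1,\dots,\bm w_G$, and the decoder $f=(f_1,\dots,f_G)$ is Borel measurable. The observed features are
\begin{equation}\label{eq:gauss}
x_j=\mu_j+\varepsilon_j,\qquad \mu_j=f_j(\bm w_j\odot\bm z),\qquad j=1,\dots,G.
\end{equation}
Here $\odot$ is the element-wise product, and $\bm\varepsilon\sim N(\bm 0,\bm\Sigma)$ is independent of $\bm z$, with $\bm\Sigma=\mathrm{diag}(\sigma_1^2,\dots,\sigma_G^2)$. We call $\mu_j$ the \emph{signal} of feature $j$, and $(f,\bm W,\bm\Sigma,p_z)$ a \emph{solution}. Hats mark the objects of a second solution, and $\bm z_{\setminus k}$ is $\bm z$ without its $k$th coordinate.

As in \citet{mk}, the correlation matrix of $\bm x$ is taken to exist, and $K$ counts only the non-zero columns of $\bm W$.

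\subsection{Review: Negative-binomial model}

For counts, the features are independent given $\bm z$, with
\begin{equation}\label{eq:nb}
x_j\mid\bm z\sim\mathrm{NB}(\mu_j,\phi_j),\qquad \mu_j=\ell f_j(\bm w_j\odot\bm z)>0 .
\end{equation}
This distribution has mean $\mu_j$ and variance $\mu_j+\mu_j^2/\phi_j$. The library size $\ell>0$ is a known constant. The unknown inverse dispersions $\phi_j\in(0,\infty)$ take the place of $\bm\Sigma$ in a solution.

\section{Identifiability}\label{sec:id}

We state the Gaussian theorem first, followed by its analogue for counts and its consequence for several studies.

\subsection{Single-Study Model}

\subsubsection{Gaussian case}

The assumptions are those of \citet{mk}, with their names and numbers.

\begin{assumption}[Anchor features]\label{a:anchor}
Each factor $k$ has a set $\A_k$ of at least two features, called its anchors, and a strictly monotone function $u_k:\R\to\R$, such that every $j\in\A_k$ satisfies
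\[
\supp(\bm w_j)=\{k\},\qquad \mu_j=c_j\,u_k(z_k)\quad\text{for some }c_j\neq0 .
\]
\end{assumption}

\begin{assumption}[Non-anchor feature differences]\label{a:diff}
If $l\ne p$, $c\neq0$ and $\mu_l=c\mu_p$ almost surely, then $l,p\in\A_k$ for some $k$.
\end{assumption}

\begin{assumption}[Covariance non-degeneracy]\label{a:cov}
\textup{(a)} If $l\neq p$, $c\ne0$ and $\Cov(\mu_l-c\mu_p,x_r)=0$ for all $r\notin\{l,p\}$, then $\mu_l=c\mu_p$ almost surely. \textup{(b)} The members of an anchor pair are correlated with some feature outside the pair.
\end{assumption}

\begin{assumption}[Conditional latent non-degeneracy]\label{a:latent}
For each $k$, the law of $z_k$ given $\bm z_{\setminus k}$ almost surely has no atoms.
\end{assumption}

\begin{assumption}[Functional non-degeneracy]\label{a:fun}
If $w_{jk}\neq0$, then $\Var(\mu_j\mid\bm z_{\setminus k})>0$ with positive probability.
\end{assumption}

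Our proof does not use Assumptions~\ref{a:cov}(b) and~\ref{a:latent}, so we leave them out of the statement.

\begin{theorem}\label{thm:gauss}
Let two solutions of \eqref{eq:gauss} satisfy Assumptions~\ref{a:anchor}, \ref{a:diff}, \ref{a:cov}(a) and~\ref{a:fun}. If they give $\bm x$ the same correlation matrix, then
\begin{enumerate}
\item $K=\wh K$, and there is a permutation $\pi$ with $\A_k=\wh\A_{\pi(k)}$ for all $k$.
\end{enumerate}
If they give $\bm x$ the same distribution, then also
\begin{enumerate}
\setcounter{enumi}{1}
\item there are invertible functions $h_k:\R\to\R$ such that
\[
(z_1,\dots,z_K)\eqd\bigl(h_1(\wh z_{\pi(1)}),\dots,h_K(\wh z_{\pi(K)})\bigr);
\]
\item for all $j$ and $k$, $w_{jk}=0$ if and only if $\wh w_{j,\pi(k)}=0$;
\item $\bm\Sigma=\wh{\bm\Sigma}$.
\end{enumerate}
\end{theorem}

The proof, in \S\ref{sec:pf-gauss}, has three steps. (1) A suitable difference of two anchors is pure noise, and its covariances with the features reveal both the anchors and their noise variances. (2) The graph argument of the introduction gives every other noise variance, together with the joint law of that feature's signal and the anchor signals. (3) The support and the factor distribution are read from these joint laws.

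\begin{remark}
In Assumption~\ref{a:anchor}, all anchors of one factor have proportional signals. This is the meaning of the term in Lemma~1 of \citet{mk}, and part~1 would be false if a factor could have two non-proportional groups of anchors. Indeed, let $z\sim N(0,1)$, and let $(\wh z_1,\wh z_2)$ be Gaussian with variances $1$ and $15$ and covariance $3$. Then the signals $(z,z,z^3,z^3)$ and $(\wh z_1,\wh z_1,\wh z_2,\wh z_2)$ have the same covariance matrix.
\end{remark}

\begin{remark}\label{rem:h}
Like \citet{mk}, we obtain $h_k$ by composing one anchor map with the inverse of another. If the two maps have different ranges, this is a bijection between sets of probability one, rather than a bijection of $\R$. The original proof does not address this point. A final paragraph of ours changes $h_k$ on a null set, so that part~2 holds literally.
\end{remark}

\subsubsection{Negative-binomial case}

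Multiplying every signal by $\ell$ does not affect the assumptions. The anchor condition for counts in \citet[Assumption~6]{mk} is therefore Assumption~\ref{a:anchor} with $c_j$ and $u_k$ positive.

\begin{theorem}\label{thm:nb}
Theorem~\ref{thm:gauss} holds for the model \eqref{eq:nb}, with part~4 replaced by $\phi_j=\wh\phi_j$ for all $j$.
\end{theorem}

In \S\ref{sec:pf-nb} we write each count as a Poisson variable whose log rate is $\log\mu_j$ plus independent noise. The Gaussian argument then applies to the log rates.

\subsection{Multi-Study Model}

Suppose there are $M$ studies on the same features. Study $m$ follows \eqref{eq:gauss} with mask $[\bm W^{(S)},\bm W^{(m)}]$, whose first block is common to all studies. A common column could also be represented by a copy in every $\bm W^{(m)}$, so \citet{mk} take the following as the target of identification.

\begin{definition}[Canonical supports]
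Let $\mathcal C_m$ be the set of supports of the non-zero columns of $[\bm W^{(S)},\bm W^{(m)}]$. The canonical shared and study-specific supports are
\[
\mathcal C_S^{\mathrm{can}}=\bigcap_{m=1}^M\mathcal C_m,\qquad
\mathcal C_m^{\mathrm{can}}=\mathcal C_m\setminus\mathcal C_S^{\mathrm{can}} .
\]
\end{definition}

\begin{theorem}\label{thm:multi}
Let two multi-study solutions satisfy Assumptions~\ref{a:anchor}, \ref{a:diff}, \ref{a:cov}(a) and~\ref{a:fun} in each study. If they give every study the same distribution, then they have the same canonical supports.
\end{theorem}

This follows directly from part~3 of Theorem~\ref{thm:gauss}; see \S\ref{sec:pf-multi}.

\section{Conclusion}

The anchors play two roles. Proportionality exposes their own noise variances. Monotonicity makes every other signal a function of the anchor signals, and so leaves no room to move noise into that signal. The second fact uses only two properties of the noise: its characteristic function does not vanish, and the larger of two noise levels is the smaller plus an independent term. Gaussian and log-gamma noise both have these properties, which is why one lemma serves both models.

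\begin{thebibliography}{9}

\bibitem[Bing et~al.(2023)]{bing}
X.~Bing, F.~Bunea and M.~Wegkamp (2023).
Detecting approximate replicate components of a high-dimensional random vector with latent structure.
\emph{Bernoulli} 29. arXiv:2010.02288.

\bibitem[Feller(1943)]{feller}
W.~Feller (1943).
On a general class of ``contagious'' distributions.
\emph{Annals of Mathematical Statistics} 14, 389--400.

\bibitem[Kechris(1995)]{kechris}
A.~S. Kechris (1995).
\emph{Classical Descriptive Set Theory}. Springer.

\bibitem[Kim(2026)]{kim}
T.~Kim (2026).
Poisson empirical Bayes via gamma-smoothed nonparametric maximum likelihood.
arXiv:2605.03594.

\bibitem[Kim and Zhou(2026)]{kimzhou}
D.~S. Kim and Q.~Zhou (2026).
Identification of nonlinear and dependent latent factor structure through clique search.
arXiv:2609.32926.

\bibitem[Lachapelle et~al.(2022)]{lachapelle}
S.~Lachapelle, P.~Rodr\'iguez L\'opez, Y.~Sharma, K.~Everett, R.~Le~Priol, A.~Lacoste and S.~Lacoste-Julien (2022).
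Disentanglement via mechanism sparsity regularization: a new principle for nonlinear ICA.
\emph{Conference on Causal Learning and Reasoning}. arXiv:2107.10098.

\bibitem[Moran and Krishnan(2026)]{mk}
G.~E. Moran and A.~Krishnan (2026).
Nonlinear multi-study sparse factor analysis.
arXiv:2601.18128.

\bibitem[Moran et~al.(2022)]{moran22}
G.~E. Moran, D.~Sridhar, Y.~Wang and D.~M. Blei (2022).
Identifiable deep generative models via sparse decoding.
\emph{Transactions on Machine Learning Research}. arXiv:2110.10804.

\bibitem[Schwarz and Van~Bellegem(2010)]{schwarz}
M.~Schwarz and S.~Van~Bellegem (2010).
Consistent density deconvolution under partially known error distribution.
\emph{Statistics \& Probability Letters} 80, 236--241.

\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{sec:pf-gauss}

\begin{lemma}\label{lem:graph}
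Let $\bm v,\wh{\bm v}\in\R^K$, $\bm\eta\in\R^{K+1}$ and $\xi\in\R$ be independent random elements, and let $g,\wh g:\R^K\to\R$ be Borel. Suppose that the characteristic function of $\bm\eta$ has no zeros and that
\[
\bigl(\bm v,\,g(\bm v)\bigr)+\bm\eta\;\eqd\;\bigl(\wh{\bm v},\,\wh g(\wh{\bm v})+\xi\bigr)+\bm\eta .
\]
Then the same identity holds without $\bm\eta$, and $\xi$ is almost surely constant.
\end{lemma}

\begin{proof}
For the first claim, take characteristic functions and divide by that of $\bm\eta$. Since $(\bm v,g(\bm v))$ lies on the graph of $g$, so does $(\wh{\bm v},\wh g(\wh{\bm v})+\xi)$, almost surely. That is, $\xi=g(\wh{\bm v})-\wh g(\wh{\bm v})$. As $\xi$ is independent of $\wh{\bm v}$, it is independent of itself, and hence constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\emph{Step 1: the anchors.} Let $l\neq p$ and $c\neq0$. The errors $\varepsilon_l,\varepsilon_p$ are uncorrelated with $x_r$ for $r\notin\{l,p\}$, so Assumption~\ref{a:cov}(a) gives
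\begin{equation}\label{eq:test}
\mu_l=c\mu_p\ \text{ a.s.}\quad\Longleftrightarrow\quad
\Cov(x_l-cx_p,\,x_r)=0\ \text{ for all }r\notin\{l,p\}.
\end{equation}
By Assumptions~\ref{a:anchor} and~\ref{a:diff}, the left side holds for some $c\neq0$ exactly when $l$ and $p$ lie in a common $\A_k$. Whether the right side holds for some $c\ne0$ is unaffected by rescaling the features, so it depends only on the correlation matrix. The sets $\A_k$ are disjoint and have at least two elements each, so these pairs determine the sets and their number. This proves part~1.

From now on the two solutions give $\bm x$ the same law, and we relabel so that $\pi$ is the identity. Given an anchor $l$, choose $p\neq l$ and $c\neq0$ with $\mu_l=c\mu_p$. By \eqref{eq:test}, $\wh\mu_l=c\wh\mu_p$ almost surely, with the same $c$. The signals thus cancel from $x_l-cx_p$ in both solutions, and
\begin{equation}\label{eq:anchor-noise}
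\sigma_l^2=\Cov(x_l-cx_p,\,x_l)=\wh\sigma_l^2 .
\end{equation}

\emph{Step 2: one further feature.} Choose $a_k\in\A_k$ for each $k$, and put $\bm v=(\mu_{a_1},\dots,\mu_{a_K})$. After rescaling $u_k$, we have $v_k=u_k(z_k)$. A strictly monotone function has a Borel range and a monotone inverse on it, so $v_k$ and $z_k$ are Borel functions of each other. In particular, every signal is a Borel function of $\bm v$. The same holds with hats.

Fix $l\notin\{a_1,\dots,a_K\}$; such features exist because $|\A_k|\geq2$. By symmetry, assume $\wh\sigma_l^2\geq\sigma_l^2$. Apply Lemma~\ref{lem:graph} with $g(\bm v)=\mu_l$, $\wh g(\wh{\bm v})=\wh\mu_l$, and
\[
\bm\eta\sim N\bigl(\bm0,\mathrm{diag}(\sigma_{a_1}^2,\dots,\sigma_{a_K}^2,\sigma_l^2)\bigr),
\qquad \xi\sim N(0,\wh\sigma_l^2-\sigma_l^2).
\]
Its hypothesis holds because, by \eqref{eq:anchor-noise}, both sides have the law of $(x_{a_1},\dots,x_{a_K},x_l)$. So $\xi$ is constant, which means that $\wh\sigma_l^2=\sigma_l^2$. This proves part~4. Since now $\xi=0$, the lemma also gives
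\begin{equation}\label{eq:joint}
(\bm v,\mu_l)\eqd(\wh{\bm v},\wh\mu_l).
\end{equation}

\emph{Step 3: the support and the factors.} If $w_{lk}=0$, then $\mu_l$ is a function of $\bm z_{\setminus k}$. If $w_{lk}\neq0$, Assumption~\ref{a:fun} rules this out, even up to a null set. Hence
\[
w_{lk}=0\quad\Longleftrightarrow\quad
\mu_l\text{ is almost surely a Borel function of }\bm v_{\setminus k},
\]
and likewise with hats. The right side is a property of the law of $(\bm v,\mu_l)$, so by \eqref{eq:joint} row $l$ has the same support in both solutions. Each remaining row $a_k$ has support $\{k\}$ in both. This proves part~3.

Finally, \eqref{eq:joint} gives $\bm v\eqd\wh{\bm v}$. Applying $u_k^{-1}$ to the $k$th coordinate, for every $k$, gives the identity in part~2 with $h_k=u_k^{-1}\circ\wh u_k$.

\emph{Extension of $h_k$ to $\R$ (Remark~\ref{rem:h}).} The map $h_k$ is defined and injective on $D=\wh u_k^{-1}(u_k(\R))$, which contains $\wh z_k$ almost surely. The line contains uncountably many disjoint Cantor sets, so one of them, $N$, is null for the laws of both $z_k$ and $\wh z_k$. Keep $h_k$ on $D_0=D\setminus(N\cup h_k^{-1}(N))$, which still contains $\wh z_k$ almost surely. The complements of $D_0$ and $h_k(D_0)$ both contain $N$, so both have the cardinality of $\R$. Any bijection between them extends $h_k$ to a bijection of $\R$. (It can be chosen Borel, since any two uncountable Borel subsets of $\R$ are Borel isomorphic; see \citealp[Theorem~15.6]{kechris}.)
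\end{proof}

\subsection{Proof of Theorem~\ref{thm:nb}}\label{sec:pf-nb}

\begin{proof}
Put $\varepsilon_j=x_j-\mu_j$. Given $\bm z$, these errors are independent and centered, so they are uncorrelated with one another and with the signals. Step~1 used nothing else about the noise. It therefore proves part~1. When the two laws of $\bm x$ agree, as we now assume, it also shows that $d_l=\Var(\varepsilon_l)$ is the same in both solutions for every anchor $l$. Since
\[
d_l=\E\mu_l+\E\mu_l^2/\phi_l,\qquad \E\mu_l=\E x_l,\qquad \E\mu_l^2=\E x_l^2-d_l>0,
\]
we get $\phi_l=\wh\phi_l$ for every anchor.

Next, realize the counts as conditionally independent Poisson variables with rates $\lambda_j=\mu_j\gamma_j$. Here $\gamma_j$ is gamma distributed with shape and rate $\phi_j$, and $\bm z,\gamma_1,\dots,\gamma_G$ are independent. For $\bm s\in(0,1)^G$,
\[
\E\prod_{j=1}^G(1-s_j)^{x_j}=\E\exp(-\bm s^\top\bm\lambda).
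\]
The Laplace transform on the right is analytic on $(0,\infty)^G$ and determines the law of $\bm\lambda$. Hence $\bm\lambda\eqd\wh{\bm\lambda}$. The log rates follow the additive model
\[
\log\lambda_j=\log\mu_j+\log\gamma_j,\qquad
\E e^{it\log\gamma_j}=\phi_j^{-it}\,\frac{\Gamma(\phi_j+it)}{\Gamma(\phi_j)}\neq0\quad(t\in\R).
\]

Take $a_k$, $\bm v$ and $l$ as in Step~2, and assume by symmetry that $\wh\phi_l\leq\phi_l$. Let $B\sim\mathrm{Beta}(\wh\phi_l,\phi_l-\wh\phi_l)$ be independent of everything else, with $B=1$ if $\wh\phi_l=\phi_l$. The product of independent $\mathrm{Beta}(a,b)$ and $\mathrm{Gamma}(a+b,1)$ variables is $\mathrm{Gamma}(a,1)$, so
\[
\log\wh\gamma_l\eqd\log\gamma_l+\xi,\qquad \xi=\log(\phi_lB/\wh\phi_l).
\]
Apply Lemma~\ref{lem:graph} to $(\log\bm v,\log\mu_l)$ and $(\log\wh{\bm v},\log\wh\mu_l)$, with this $\xi$ and with $\bm\eta=(\log\gamma_{a_1},\dots,\log\gamma_{a_K},\log\gamma_l)$. It shows that $B$ is constant, so $\wh\phi_l=\phi_l$ and $\xi=0$. Exponentiating gives \eqref{eq:joint}, and the rest of the proof of Theorem~\ref{thm:gauss} applies unchanged.
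\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}\label{sec:pf-multi}

\begin{proof}
The set $\mathcal C_m$ does not depend on the order of the columns. Part~3 of Theorem~\ref{thm:gauss}, applied to study $m$, therefore gives $\mathcal C_m=\wh{\mathcal C}_m$. The canonical supports are functions of $\mathcal C_1,\dots,\mathcal C_M$, so they agree as well.
\end{proof}

\end{document}
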